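\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1}\ }

\begin{document}
\title{\bf Drift estimation without time order for stochastic differential equations driven by skewed $\alpha$-stable L\'evy motions: a threshold at $\alpha=3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract}: We ask what can be learned about the drift of a stochastic differential equation driven by an $\alpha$-stable L\'evy motion when the visited values are kept and their time order is lost. The index $\alpha\in(1,2)$ and the skewness $\beta$ are known, the coefficients are Lipschitz, and the scale $\sigma$ is bounded away from $0$ and $\infty$. For $\beta\neq0$ there is a sharp threshold. If $\alpha\le3/2$, the occupation measure of a fixed time interval almost surely determines the drift on the visited set. If $\alpha>3/2$, its laws under all drifts are equivalent. For $\sigma\equiv1$, $0<|\beta|<1$ and bounded drifts of H\"older smoothness $\gamma\ge1$, the minimax rate at the starting point from $n$ unordered equidistant observations of a fixed interval is $n^{-(3-2\alpha)\gamma/(\alpha(2\gamma+1))}$ if $\alpha<3/2$ and $(\log n)^{-\gamma/(2\gamma+1)}$ if $\alpha=3/2$. A local polynomial estimator that uses no increments attains it. For $\alpha>3/2$, $|\beta|<1$ and such drifts that are also mean-reverting, the pointwise minimax rate from the occupation measure of $[0,T]$ is $T^{-\gamma/(2\gamma+\alpha-1)}$. For symmetric noise the threshold is not determined.

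\smallskip
\noindent\textbf{Keywords}: local linear estimator; stable L\'evy motions; occupation measure; unordered observations; equivalence of measures; minimax rate.

\smallskip
\noindent\textbf{Mathematics Subject Classification}: 60G52; 60J55; 60G30; 62G20; 62M05.

\section{Introduction}

Stochastic differential equations are a standard description of interest rates, asset prices and climate records, and the drift is the coefficient that expresses mean reversion. Such data often contain abrupt moves that a continuous path cannot reproduce. This has led to models with heavy-tailed jumps (see Ditlevsen [10]).

The classical model is the diffusion
\begin{equation}
dX_t=\mu(X_t)dt+\sigma(X_t)dW_t,
\end{equation}
where $W$ is a Brownian motion. Bandi and Phillips [2] treated the Nadaraya-Watson estimator of $\mu$, and Fan and Zhang [12] the local linear estimator. In (1.1) the time order of the data hardly matters for the drift. When $\sigma$ is known and the coefficients are smooth, It\^o's formula turns the likelihood into a function of the two end points and the occupation measure
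$$\ell_T=\int_0^T\delta_{X_t}\,dt$$
(see Kutoyants [18]). Banon [3] already estimated $\mu$ from the marginal density.

This paper concerns the equation
\begin{equation}\label{sde}
dX_t=\mu(X_{t-})dt+\sigma(X_{t-})dZ_t,\qquad X_0=x_0,
\end{equation}
where $Z$ is a stable L\'evy motion with index $1<\alpha<2$ and skewness $\beta\in[-1,1]$:
\begin{equation}
Ee^{i\xi Z_t}=e^{-t\psi(\xi)},\qquad \psi(\xi)=|\xi|^\alpha\Big(1-i\beta\,\mathrm{sgn}(\xi)\tan\frac{\pi\alpha}2\Big).
\end{equation}
The process is usually observed at the times $t_i=i\Delta$, $0\le i\le n$, with $T=n\Delta$. Long and Qian [19] studied the Nadaraya-Watson estimator of $\mu$, and Song and Lin [27] the local linear estimator. With bandwidth $h$, both have a stable limit at the rate $(Th)^{1-1/\alpha}$. Mies [22] estimated the drift nonparametrically for a wider class of jump processes. In parametric models, Masuda [21] and Kulyk and Masuda [17] obtained the rate $\sqrt n\Delta^{1-1/\alpha}$, so the drift is estimable even for fixed $T$. All these procedures are built on the increments of $X$.

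The estimator of [27] has two ingredients: the increments, which serve as responses, and the design points $X_{t_i}$. Its advantage over the Nadaraya-Watson estimator is that the design density disappears from the bias. In (\ref{sde}), however, the design is itself produced by the drift. We ask how much information the design carries on its own. The data are then the unordered sample, or equivalently the measure
$$\ell_T^n=\Delta\sum_{i=0}^n\delta_{X_{t_i}},$$
and in the limit the occupation measure $\ell_T$. This is also the situation of a record whose time stamps are lost.

For skewed noise and nondegenerate Lipschitz coefficients we find a threshold. If $\alpha\le3/2$, then $\ell_T$ determines the drift on the visited set for every $T>0$. If $\alpha>3/2$, the laws of $\ell_T$ under any two drifts are equivalent, although the ordered path still determines the drift. We also find the exact minimax rates over H\"older classes on both sides, for $0<|\beta|<1$. For $\alpha\le3/2$ they concern the starting point, with $T$ fixed and $\sigma\equiv1$. For $\alpha>3/2$ they concern mean-reverting drifts as $T\to\infty$.

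The threshold has a simple explanation. Over a distance $r$ the drift perturbs the motion by a relative amount $r^{\alpha-1}$. The ordered path makes about $r^{-\alpha}$ moves of this size, so this scale carries information $r^{\alpha-2}$, which diverges as $r\to0$. The occupation measure has only about $r^{-1}$ degrees of freedom at this scale, which suggests the information $r^{2\alpha-3}$. The main difficulty is to prove that no function of the occupation measure does better, since its law is not Gaussian and has no usable likelihood. We do so by an information inequality for unordered Markov chains (Lemma 3.3).

The closest earlier work known to us is that of Marcus and Rosen [20]. They proved a central limit theorem for the squared spatial increments of the local time of symmetric L\'evy processes. Our estimator reads the drift from a lower order term of a similar statistic. Smiga et al.\ [26] studied the Fisher information in the empirical distribution of a stationary process with discrete outcomes. Han and Niles-Weed [13] bounded divergences for randomly permuted independent observations. Tran et al.\ [28] proposed an algorithm that reorders diffusion data and fits parameters. None of these treats the identification of the drift in (\ref{sde}) without time order.

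Section 2 introduces the estimators and the assumptions. Section 3 states the lemmas and the main results, and Section 4 contains the proofs.

\section{Order-Free Local Polynomial Estimators and Assumptions}

Throughout, $\alpha\in(1,2)$ and $\beta$ are known, and $\eps=\Delta^{1/\alpha}$. We write $q_t$ for the density of $Z_t$, $\nu$ for the L\'evy measure of $Z$, and
$$\A f(y)=\int\{f(y+z)-f(y)-zf'(y)\}\nu(dz)$$
for its generator.

Let $K\ge0$ be smooth and supported in $[-1,1]$, with $K\ge1$ on $[-\frac12,\frac12]$, and let $K_h=h^{-1}K(\cdot/h)$. Fix a point $x$ and a smoothness $\gamma\ge1$. Let $U(u)$ be the column vector of the monomials $u^k$, $0\le k<\gamma$, and put $U_h(y)=U((y-x)/h)$. The design matrix of a finite measure $\ell$ is
$$S(\ell)=\int K_h(y-x)U_h(y)U_h(y)^\top\ell(dy).$$
The weighted least squares polynomial fitted to responses $V(X_{t_i})$ has the intercept
\begin{equation}\label{est1}
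\hat\mu_n(x)=U(0)^\top S(\ell_T^n)^{-1}\int K_h(y-x)U_h(y)V(y)\,\ell_T^n(dy).
\end{equation}
For $\gamma=2$ this is a local linear estimator. Estimators are set to $0$ when $S$ is singular.

In place of the increments we use responses computed from the neighbours of a point in space. Let $\mathcal S$ be the space of functions $\phi(u)=\int\hat\phi(\xi)e^{i\xi u}d\xi$ with $\hat\phi$ smooth and supported in $\{1\le|\xi|\le2\}$. For $\phi\in\mathcal S$ and $0\le\lambda\le1$ put
$$F_\lambda(v)=\int\hat\phi(\xi)\,\lambda\coth\Big(\frac\lambda2\big(\psi(\xi)-iv\xi\big)\Big)d\xi,$$
where $\lambda\coth(\lambda z/2)$ means $2/z$ when $\lambda=0$. A real even $\phi\in\mathcal S$ is called a \emph{$(\lambda,k)$-kernel} if
$$F_\lambda(v)=v^k+O\big(|v|^{1/(\alpha-1)}\big)\quad\mbox{as }v\to0.$$
Define
$$V_r(y)=r^{1-2\alpha}\Delta\sum_{j=0}^n\phi\Big(\frac{X_{t_j}-y}r\Big).$$
If $\alpha<3/2$, we take a $(1,1)$-kernel and $V=V_\eps$. If $\alpha=3/2$, we take a $(0,1)$-kernel and let $V$ be the average of $V_r$ over the scales $r=2^{-j}$ in $[n^{-1/2},n^{-1/4}]$. In both cases $\hat\mu_n(x)$ is a symmetric function of the observations.

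For long records we use a local form of the moment condition of Hansen and Scheinkman [14]. With $\Theta(y)=\int_{-\infty}^yK_h(v-x)U_h(v)dv$, put
\begin{equation}\label{est2}
\tilde\mu_T(x)=-U(0)^\top S(\ell_T)^{-1}\int\sigma^\alpha(y)\,\A\Theta(y)\,\ell_T(dy).
\end{equation}
This involves $\sigma$ only on the support of $\ell_T$, where Theorem 3.1 recovers it from $\ell_T$.

We shall use the following assumptions.

\medskip
\textbf{(A.1).} The functions $\mu$ and $\sigma$ are globally Lipschitz, and $0<\sigma_0\le\sigma\le\sigma_1$.

\smallskip
\textbf{(A.2).} $|\beta|<1$ and $\mu\in\mathcal H(\gamma,L)$. This means that the derivatives of $\mu$ of the orders $0\le k<\gamma$ are bounded by $L$, and that the highest of them is H\"older continuous with exponent $\gamma-k$ and constant $L$.

\smallskip
\textbf{(A.3).} $\mu(y)\,\mathrm{sgn}(y)\le-\kappa_0$ for $|y|\ge R_0$. The constants $\kappa_0>0$ and $R_0>|x|$ are such that some member of $\mathcal H(\gamma,L/2)$ has this property.

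\head{Remark 2.1.} Under (A.1), equation (\ref{sde}) has a unique strong solution. No stationarity or mixing is assumed. Condition (A.3) is used only when $T\to\infty$.

\section{Some Technical Lemmas and Asymptotic Results}

A time change reduces (\ref{sde}) to an equation with additive noise. The lemmas are therefore stated for
\begin{equation}\label{Y}
dY_t=b(Y_t)dt+dZ_t,\qquad |b|\le L,\quad |b(y)-b(y')|\le L|y-y'|,
\end{equation}
started at a fixed point.

\head{Lemma 3.1.} Let $\lambda\in\{0,1\}$. A $(\lambda,0)$-kernel always exists. A $(\lambda,1)$-kernel exists if $\beta\ne0$, and a $(\lambda,2)$-kernel exists if $\beta=0$.

\head{Lemma 3.2.} Let $Y$ solve (\ref{Y}) and fix $T$. Let either $\ell=\Delta\sum_{i=0}^n\delta_{Y_{t_i}}$ with $n\Delta=T$, or $\Delta=0$ and $\ell=\int_0^\zeta\delta_{Y_t}dt$ for a stopping time $\zeta\le T$. Let $\phi\in\mathcal S$ be real and even, and let $w=w_0((\cdot-x)/h)$ with $w_0\in C_c^2(\R)$. If $r>0$, $\Delta\le r^\alpha$ and $r^{2-\alpha}\le h^2\le1$, then
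\begin{equation}\label{quad}
r^{-\alpha}\iint w(y)\phi\Big(\frac{y'-y}r\Big)\ell(dy)\ell(dy')=\int w(y)F_{\Delta/r^\alpha}\big(r^{\alpha-1}b(y)\big)\ell(dy)+M_r+R_r,
\end{equation}
where $E|R_r|\le Cr^{3/4}$. For any two such scales $r\le r'$,
\begin{equation}\label{cov}
|EM_rM_{r'}|\le Ch\,(rr')^{1/2}(r/r')^{1-\alpha/2}.
\end{equation}
The constant depends only on $\alpha,\beta,L,T,\phi$ and $w_0$.

\head{Remark 3.1.} The order $r^{1/2}$ of $M_r$ agrees with [20]. A martingale treatment of such functionals for Brownian motion is given by Rosen [24]. The decay of correlation across scales in (\ref{cov}) is what settles the critical case $\alpha=3/2$.

\medskip
For the next lemma, let $p_\theta=p_0+\theta D$, $0\le\theta\le1$, be positive transition densities on $\R$. Let $(Y_i)$ be the corresponding Markov chain from a fixed point. Given a Borel function $a>0$, put $n^*=\min\{j:\sum_{i=0}^ja(Y_i)>1\}$, and assume that $n^*\le n$. The choice $a\equiv1/n$ gives $n^*=n$.

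Suppose that $D=\sum_ID_I$ is a finite sum, and that there are bounded Borel sets $A_I,B_I$ and positive numbers $c_I,\eta_I,m_I,d_I$ with the following properties. Writing $\lambda_I=c_I|B_I|$, for all $\theta,x,y$,
\begin{gather}
\sum_Ic_I1_{A_I\times B_I}\le p_\theta,\qquad |D_I|\le\eta_Ic_I1_{A_I\times B_I},\qquad\int D_I(x,y')dy'=0,\label{h1}\\
\lambda_I\sum_{i<n}P_\theta(Y_i\in A_I)\le m_I,\qquad |B_I|\,\Big|\sum_{i<n}E_\theta D_I(Y_i,y)\Big|\le\eta_Id_I.\label{h2}
\end{gather}

\head{Lemma 3.3.} Assume (\ref{h1}) and (\ref{h2}), and let $k_I\ge0$ be integers. Let $H\in[0,1]$ be a measurable function of the unordered sample $\{Y_0,\dots,Y_{n^*}\}$. Suppose that $H=0$ unless $\lambda_I\,\#\{i<n^*:Y_i\in A_I\}\ge6k_I$ for all $I$; this is no restriction when all $k_I=0$. Then, with an absolute constant $C$,
$$|E_1H-E_0H|\le C\Big\{\sum_I\eta_I^2\Big(1+d_I+\log\Big(1+\frac{m_I}{1+k_I}\Big)\Big)\Big\}^{1/2}+C\sum_I\eta_Ik_Ie^{-k_I}.$$

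\head{Remark 3.2.} For functions of the ordered sample, the corresponding bound has $\sum_I\eta_I^2m_I$ inside the braces. Thus the loss of order removes the factor $m_I$ when $d_I$ is bounded. The proof uses the splitting of Nummelin [23] and Athreya and Ney [1], and permutes blocks of the path as in Diaconis and Freedman [9]. Each term of the score is averaged over the earlier blocks only. This preserves the martingale property, so the contributions of different $I$ stay orthogonal.

\medskip
We apply Lemma 3.3 to Euler chains. Let $-1<\beta\le1$, let $b_0,b_1$ be as in (\ref{Y}), and put
$$g=b_1-b_0,\qquad e_j(x,y)=q_\Delta(y-x-\Delta b_j(x)),\quad j=0,1.$$
When $\beta=1$ we replace $e_1$ by $e_0-\Delta g(x)\eps^{-2}\chi_+''((y-x)/\eps)$, where $\chi_+$ is a smooth distribution function of a law on $[\frac12,1]$.

\head{Lemma 3.4.} There are $h_0\in(0,1]$ and $C$, depending only on $\alpha,\beta,L$, with the following property. Suppose that $g$ vanishes outside a bounded interval $J$, that $|g|\le\delta\le2L$ and $|g'|\le L\delta/h$, and that $\eps\le h\le\min(h_0,|J|)$. Let $T=n\Delta$. Then there is a transition density $e_*$ such that:

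(i) $\int(e_*-e_0)^2e_0^{-1}\,dy\le C\Delta\delta^2h^{\alpha-2}1_J(x)$, and the Kullback-Leibler divergence of the $n$-step law of $e_*$ from that of $e_0$ is at most $C\delta^2h^{\alpha-2}|J|(1+T)$.

(ii) The family $p_\theta=e_*+\theta(e_1-e_*)$ satisfies (\ref{h1}) and (\ref{h2}). There are at most $C|J|/r$ indices $I$ for each scale $r=2^{-j}h\ge\eps$, $j\ge0$. For these, $A_I$ is an interval of length $r/8$ that meets $J$, and
$$\lambda_I\asymp\Delta r^{-\alpha},\qquad\eta_I=C\delta r^{\alpha-1},\qquad m_I=C(1+T)r^{1-\alpha},\qquad d_I=C(1+T).$$

\head{Lemma 3.5.} Assume (A.1), (A.2) and $h\to0$. The following hold uniformly in $\mu$.

(i) If $\sigma\equiv1$, $x_0=x$, $T$ is fixed and $\Delta/h\to0$, then $S(\ell_T^n)^{-1}=O_p(1)$.

(ii) If (A.3) holds and $T\to\infty$, then $S(\ell_T)^{-1}=O_p(1/T)$.

\medskip
We say that $\ell_T$ \emph{determines} $\mu$ if there is a measurable function $\Sigma$, depending only on $\alpha$ and $\beta$, such that under any coefficients satisfying (A.1), almost surely $\Sigma(\ell_T,y)=\mu(y)$ for all $y\in\mathrm{supp}\,\ell_T$. The same term is used for $\sigma$ and $\mu^2$.

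\head{Theorem 3.1.} Assume (A.1), and let $0<T<\infty$ and $\beta\in[-1,1]$.

(i) $\ell_T$ determines $\sigma$. If $\beta\ne0$ and $\alpha\le3/2$, it determines $\mu$. If $\beta=0$ and $\alpha\le5/4$, it determines $\mu^2$.

(ii) If $\alpha>3/2$, then for given $\sigma$ and $x_0$ the laws of $\ell_T$ under any two Lipschitz drifts are mutually absolutely continuous.

In particular, for $\beta\ne0$ the occupation measure determines the drift if and only if $\alpha\le3/2$.

\medskip
An estimator $\hat\mu$ \emph{attains} the rate $v$ over a class of drifts if $\hat\mu-\mu(x)=O_p(v)$ uniformly over the class. The rate \emph{cannot be improved} if
$$\lim_{c\downarrow0}\ \liminf\ \inf_{\hat\mu}\sup_\mu P_\mu\big(|\hat\mu-\mu(x)|\ge cv\big)\ge\tfrac12 .$$

\head{Theorem 3.2.} Let $\sigma\equiv1$, $0<|\beta|<1$ and $x_0=x$. Let $T$ be fixed and $n\to\infty$.

(i) Let $\alpha\le3/2$. Put $N_n=n^{(3-2\alpha)/\alpha}$ if $\alpha<3/2$ and $N_n=\log n$ if $\alpha=3/2$. With $h=N_n^{-1/(2\gamma+1)}$, the estimator (\ref{est1}) attains the rate $N_n^{-\gamma/(2\gamma+1)}$ over $\mathcal H(\gamma,L)$. This rate cannot be improved by any estimator based on $\ell_T^n$.

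(ii) If $\alpha>3/2$, no estimator of $\mu(x)$ based on $\ell_T^n$ is consistent for all $\mu\in\mathcal H(\gamma,L)$.

\head{Theorem 3.3.} Fix $x_0$ and $\sigma$, and consider the class of drifts for which (A.1)--(A.3) hold. Let $T\to\infty$ and $h=T^{-1/(2\gamma+\alpha-1)}$. For every $\alpha\in(1,2)$, the estimator (\ref{est2}) attains the rate $T^{-\gamma/(2\gamma+\alpha-1)}$. If $\alpha>3/2$, this rate cannot be improved by any estimator based on $\ell_T$.

\head{Remark 3.3.} Take $X_t=Z_t+\mu t$ with $\beta\neq0$. By Theorem 3.1, the laws of the local time field at time $T$ for different constants $\mu$ are singular if $\alpha\le3/2$ and equivalent if $\alpha>3/2$. The laws of the paths are always singular (Sato [25], Section 33). So for $\alpha>3/2$ the occupation measure is very far from sufficient, in contrast with (1.1). A Gaussian analogue of the threshold is the gap $1/4$ between Hurst indices that decides equivalence for mixed fractional Brownian motions (Cheridito [7]; van Zanten [29]).

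\head{Remark 3.4.} For twice differentiable drifts, the best rate given by [27, Theorem 3.2] is $T^{-2(\alpha-1)/(3\alpha-1)}$. That result is for discrete data under geometric mixing, so its assumptions differ from ours. Theorem 3.3 with $\gamma=2$ gives $T^{-2/(3+\alpha)}$ from the design alone. This is faster for every $\alpha<2$, and the two exponents agree at $\alpha=2$. In Theorem 3.2(i) the local linear estimator (\ref{est1}) does not even need $T\to\infty$. The condition $x_0=x$ there ensures that the path visits $x$.

\head{Remark 3.5.} For $\beta=0$ the term of first order in the drift vanishes in (\ref{quad}). We expect the laws to be equivalent for all $\alpha>5/4$ in this case. We have not proved this for $5/4<\alpha\le3/2$.

\section{Proofs}

The letters $C$ and $c$ denote positive constants that depend on the drift only through $L$. They may depend on $T$ only in the statements where $T$ is fixed. We use four standard facts.

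First, let $\rho_t(z)=t(t^{1/\alpha}+|z|)^{-1-\alpha}$. The stable densities are positive, and
\begin{equation}\label{q}
q_t\le C\rho_t,\qquad|q_t'|\le Ct^{-1/\alpha}\rho_t,\qquad\|q_t''\|_1\le Ct^{-2/\alpha},\qquad\rho_s*\rho_t\le C\rho_{s+t}.
\end{equation}
Moreover, $q_t\ge c\rho_t$ on $\R$ if $|\beta|<1$, and on $[0,\infty)$ if $\beta=1$ (Zolotarev [30]).

Second, the solution of (\ref{Y}) has a transition density $p^b_t$ which satisfies, for $t\le1$,
\begin{equation}\label{hk}
p^b_t(x,y)\le C\rho_t(y-x),\qquad\mbox{and}\qquad p^b_t(x,y)\ge c\rho_t(y-x)\ \mbox{ if }|\beta|<1
\end{equation}
(Chen and Zhang [6, Theorem 1.5]; Kulik [16, Corollary 3.1] for the upper bound when $|\beta|=1$). The constants are uniform in $b$, since by (\ref{q}) the $k$th term of the perturbation series around $q_t$ is at most $C(CLt^{1-1/\alpha})^k\rho_t$. In particular $p_t^b\le C(t\wedge1)^{-1/\alpha}$ for all $t$.

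Third, let $\ell$ be the discrete or continuous occupation measure of $Y$ on $[0,T]$. For an interval $A$ with $|A|\ge\Delta$, the last bound and the Markov property give
\begin{equation}\label{kac}
E\ell(A)\le C(1+T)|A|,\qquad E\ell(A)^k\le k!\,\{C(1+T)|A|\}^{k-1}E\ell(A).
\end{equation}

Fourth, let $Y$ be the solution $X$ of (\ref{sde}) run with the inverse of the clock $\int_0^t\sigma^\alpha(X_s)ds$. Then $dY=b(Y)dt+d\tilde Z$, where $b=\mu\sigma^{-\alpha}$ and $\tilde Z$ is a copy of $Z$ (Kallenberg [15]). Hence
\begin{equation}\label{tc}
\ell_T=\int_0^\zeta\sigma^{-\alpha}(Y_t)\delta_{Y_t}dt,\qquad\mbox{where }\int_0^\zeta\sigma^{-\alpha}(Y_t)dt=T.
\end{equation}
Here $\zeta\in[\sigma_0^\alpha T,\sigma_1^\alpha T]$ is a stopping time. If $\mu$ is bounded, then $b$ is as in (\ref{Y}).

\head{Proof of Lemma 3.1.} For real even $\hat\phi$, the coefficient of $v^j$ in the Taylor series of $F_\lambda$ is $2\int_1^2\hat\phi\, a_j\,d\xi$. Here $a_j(\xi)$ is the real part of the coefficient of $v^j$ in $\lambda\coth(\lambda(\psi(\xi)-iv\xi)/2)$. It is real analytic on $(0,\infty)$. Since $\lambda\coth(\lambda z/2)-2/z$ is analytic at $0$, as $\xi\downarrow0$ we have
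$$a_j(\xi)=2c_j\xi^{j-(j+1)\alpha}+O(1),\qquad c_j=\mathrm{Re}\{i^j(1-i\beta')^{-j-1}\},\quad\beta'=\beta\tan\tfrac{\pi\alpha}2.$$
The exponents are negative and distinct. So if $c_k\ne0$, then $a_k$ is not a finite linear combination of the other $a_j$ on $(0,\infty)$. By analyticity the same is true on $(1,2)$. Hence there is $\hat\phi\in C_c^\infty(1,2)$ with $2\int\hat\phi\, a_k=1$ and $\int\hat\phi\, a_j=0$ for all $j\ne k$ with $j\le1/(\alpha-1)$. Extend it evenly. Finally $c_0>0$ and $c_1=-2\beta'(1+\beta'^2)^{-2}$, while $c_2=-1$ if $\beta=0$. \hfill$\Box$

\head{Proof of Lemma 3.2.} If $\Delta>0$, let $\Lambda=\Delta\sum_{i\ge0}\delta_{t_i}$ and $\zeta=T$. If $\Delta=0$, let $\Lambda$ be Lebesgue measure. Put
$$\lambda=\Delta/r^\alpha,\qquad\omega(u)=(1+|u|)^{-1-\alpha},\qquad\ell^*=\sup_y\Lambda\{t\in[0,T]:|Y_t-y|\le r\}.$$
Summing (\ref{kac}) with $k=4$ over a grid of mesh $r$ gives $E(\ell^*)^4\le Cr^3$. Note also that $r\le h^2$.

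\emph{Step 1: an It\^o formula.} For $|m|\le L$ and real $\varphi\in\mathcal S$, put $\Psi(\xi)=\psi(\xi)-imr^{\alpha-1}\xi$ and
$$\Gamma_t^m\varphi(u)=\int\hat\varphi(\xi)e^{i\xi u}\Big\{r^{-\alpha}\int_{(t,\infty)}e^{-(t'-t)r^{-\alpha}\Psi(\xi)}\Lambda(dt')\Big\}d\xi .$$
The expression in braces is $1/\Psi$ if $\Delta=0$. Otherwise it is $\lambda e^{-\vartheta\lambda\Psi}/(1-e^{-\lambda\Psi})$ for some $\vartheta\in(0,1]$, with $\vartheta=1$ when $t$ is a grid point. We have $\mathrm{Re}\,\Psi\ge1$ on the support of $\hat\varphi$. So $\Gamma_t^m\varphi$ and $\partial_m\Gamma_t^m\varphi$ belong to $\mathcal S$, with Schwartz seminorms bounded uniformly in $t,m,r,\Delta$.

For $y_0\in\R$, the function $f_t(y)=\Gamma_t^m\varphi((y-y_0)/r)$ satisfies
$$d_tf_t=-(\A f_t+mf_t')dt-r^{-\alpha}\varphi((\cdot-y_0)/r)\Lambda(dt).$$
Let $\tilde\pi$ be the compensated jump measure of $Z$. It\^o's formula gives
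\begin{align}
r^{-\alpha}\int_{(s,t]}\varphi\Big(\frac{Y_v-y_0}r\Big)\Lambda(dv)={}&f_s(Y_s)-f_t(Y_t)+\int_s^t(b(Y_v)-m)f_v'(Y_v)dv\nonumber\\
&+\int_s^t\!\!\int\{f_v(Y_{v-}+z)-f_v(Y_{v-})\}\tilde\pi(dv,dz).\label{ito}
\end{align}
We always take $m=b(y_0)$. Then the integrand of the $dv$ integral is at most $C\omega((Y_v-y_0)/r)$ in absolute value.

\emph{Step 2: ordered pairs.} In Steps 2 and 3, $w_0$ need only be Lipschitz with compact support, and $\phi$ need not be even. Let
$$Q(w,\phi)=r^{-\alpha}\iint_{0\le s<t\le\zeta}w(Y_s)\phi\Big(\frac{Y_t-Y_s}r\Big)\Lambda(ds)\Lambda(dt).$$
Apply (\ref{ito}) on $(s,\zeta]$ with $y_0=Y_s$, and integrate against $w(Y_s)\Lambda(ds)$. The terms $f_\zeta(Y_\zeta)$ contribute at most $C\ell^*$. The $dv$ integrals contribute at most $Cr$ in $L^1$, by (\ref{hk}). By the stochastic Fubini theorem,
\begin{equation}\label{Q}
Q(w,\phi)=\int w(y)\Gamma_0^{b(y)}\phi(0)\,\ell(dy)+\tfrac12M_r+O_{L^1}(r^{3/4}),
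\end{equation}
where
$$\tfrac12M_r=\int_0^\zeta\!\!\int\{\Phi_t(Y_{t-}+z)-\Phi_t(Y_{t-})\}\tilde\pi(dt,dz),\quad\Phi_t(y)=\int_{[0,t)}w(Y_s)\Gamma_t^{b(Y_s)}\phi\Big(\frac{y-Y_s}r\Big)\Lambda(ds).$$

\emph{Step 3: the martingale.} We claim that
\begin{equation}\label{Phi}
\sup_z\int_0^TE\{\Phi_t(Y_t+z)^2+r^2\Phi_t'(Y_t+z)^2\}dt\le Chr^{\alpha+1}.
\end{equation}
It suffices to treat $\Phi_t$, because $r\Phi_t'$ has the same form with $\phi'$ in place of $\phi$.

Replacing $w(Y_s)$ and $b(Y_s)$ by $w(y)$ and $b(y)$ changes $\Phi_t(y)$ by at most $C(r/h)\ell^*$. The second moment of this error is at most $Cr^{7/2}h^{-2}\le Chr^{\alpha+1}$, since $h^3\ge r^{3-3\alpha/2}\ge r^{5/2-\alpha}$. What remains is
$$w(y)\int_{[0,t)}\varphi_y\Big(\frac{Y_s-y}r\Big)\Lambda(ds),\qquad\varphi_y(u)=\Gamma_t^{b(y)}\phi(-u).$$

For $d=2^kr^\alpha<t$, $k\ge0$, let $\Xi_d(y)$ be the part of this integral over $(s_1,s_2]=((t-2d)_+,t-d]$. Put $\omega_s=E\omega((Y_s-y)/r)$, so that $\omega_s\le Cr(s+r^\alpha)^{-1/\alpha}$. Apply (\ref{ito}) to $\varphi_y$ with $y_0=y$. For a Schwartz function $f$ we have $\int\{f(u+z/r)-f(u)\}^2\nu(dz)\le Cr^{-\alpha}\omega(u)$. Therefore
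$$E\Xi_d(y)^2\le Cr^{2\alpha}(\omega_{s_1}+\omega_{s_2})+Cr^\alpha\int_{s_1}^{s_2}\omega_sds\le Cr^{\alpha+1}\int_{s_1}^{s_1+d}s^{-1/\alpha}ds\le Cr^{\alpha+1}d\,t^{-1/\alpha}.$$
The function $\Xi_d$ is known at time $t-d$. Given the past up to that time, $Y_t+z$ has a density bounded by $Cd^{-1/\alpha}$. Hence
$$E(w\Xi_d)(Y_t+z)^2\le Cd^{-1/\alpha}\int w(y)^2E\Xi_d(y)^2dy\le Chr^{\alpha+1}d^{1-1/\alpha}t^{-1/\alpha}.$$
The square roots of these bounds form a geometric series in $d\le T$. The remaining times lie in $\{0\}\cup(t-r^\alpha,t)$ and have $\Lambda$-measure at most $3r^\alpha$. Their contribution has second moment at most $Cr^{2\alpha}ht^{-1/\alpha}$. Minkowski's inequality and integration over $t$ prove (\ref{Phi}).

By (\ref{Phi}), $\int_0^TE\{\Phi_t(Y_t+z)-\Phi_t(Y_t)\}^2dt\le Chr^{\alpha+1}(1\wedge|z|/r)^2$. The It\^o isometry and the Cauchy-Schwarz inequality now give
$$|EM_rM_{r'}|\le Ch(rr')^{\frac{\alpha+1}2}\int\Big(1\wedge\frac{|z|}r\Big)\Big(1\wedge\frac{|z|}{r'}\Big)\nu(dz)\le Ch(rr')^{\frac{\alpha+1}2}\,\frac{r^{1-\alpha}}{r'}.$$
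This is (\ref{cov}).

\emph{Step 4: symmetrization.} Since $\phi$ is even, a pair $s<t$ has the weight $w(Y_s)+w(Y_t)$ on the left side of (\ref{quad}). Put $\phi_1(u)=u\phi(u)\in\mathcal S$. By Taylor's formula that side equals
$$\lambda\phi(0)\int w\,d\ell+2Q(w,\phi)+\frac rhQ(hw',\phi_1)+O(r^{2-\alpha}h^{-2}\ell^*).$$
The last term is $O_{L^1}(r^{3/4})$. Steps 2 and 3 give $E|Q(hw',\phi_1)|\le Ch$, so the third term is $O_{L^1}(r)$. Finally $\lambda\phi(0)+2\Gamma_0^m\phi(0)=F_\lambda(r^{\alpha-1}m)$, and (\ref{quad}) follows from (\ref{Q}). \hfill$\Box$

\head{Proof of Lemma 3.3.} We bound $\frac d{d\theta}E_\theta H$ for each $\theta$, and omit $\theta$ from $P$ and $E$.

\emph{Step 1: regeneration.} Given the path, label the steps independently. The step from $Y_i$ to $Y_{i+1}$ receives the label $I$ with probability $(c_I1_{A_I\times B_I}/p_\theta)(Y_i,Y_{i+1})$, and no label with the remaining probability. Let $\mathcal F_i$ be generated by $Y_0,\dots,Y_i$ and the labels of the steps between them. Given $\mathcal F_i$, step $i$ has the label $I$ with probability $\lambda_I1_{A_I}(Y_i)$, and in that case $Y_{i+1}$ is uniform on $B_I$.

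For a fixed $I$, which we suppress, let $\tau_1<\tau_2<\cdots$ be the steps labelled $I$. Put $x_k=Y_{\tau_k}$, $y_k=Y_{\tau_k+1}$ and $s=D_I/c_I$. Then
\begin{equation}\label{score}
\frac d{d\theta}EH=E\Big[H\sum_{i<n^*}\frac D{p_\theta}(Y_i,Y_{i+1})\Big]=\sum_I\sum_{k\ge1}E\big[H1\{\tau_k<n^*\}s(x_k,y_k)\big].
\end{equation}
The labels $I$ cut the path into the blocks $\mathcal B_0=(Y_0,\dots,Y_{\tau_1})$ and $\mathcal B_j=(Y_{\tau_j+1},\dots,Y_{\tau_{j+1}})$, $j\ge1$. A block may be infinite, in which case we continue the sequence with independent copies. Then $\mathcal B_1,\mathcal B_2,\dots$ are i.i.d.\ and independent of $\mathcal B_0$.

\emph{Step 2: two permutations.} Put $\omega_k=0$ for $2\le k\le k_I+1$, $\omega_k=2$ for $k_I+2\le k\le2k_I+1$, and $\omega_k=1$ otherwise. Permuting $\mathcal B_1,\dots,\mathcal B_{2k_I+1}$ preserves the event $G=\{\tau_{2k_I+2}<n^*\}$, and on $G$ it preserves $H$. So $E[H1_Gs(x_k,y_k)]$ is the same for all $2\le k\le2k_I+1$. Inserting the weights $\omega_k$ therefore changes the inner sum in (\ref{score}) by at most $2k_I\eta_IP(H>0,G^c)$.

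Let $M_j$ be the number of labels $I$ among the steps $i<j$. The sequence
$$\exp\Big\{-M_j+(1-e^{-1})\lambda_I\sum_{i<j}1_{A_I}(Y_i)\Big\}$$
is a supermartingale. Stopping it at $n^*$ gives
$$P(H>0,G^c)\le e^{2k_I+1-6(1-e^{-1})k_I}\le e^{1-k_I}.$$
This accounts for the second term in the lemma.

Next let $k\ge2$. Permuting $\mathcal B_1,\dots,\mathcal B_{k-1}$ preserves the event $\{\tau_k<n^*\}$, and on this event it preserves $H$ and $y_k$. It permutes $x_2,\dots,x_k$. So in the $k$th term of (\ref{score}) we may replace $s(x_k,y_k)$ by $\bar s_k(y_k)$, where
$$\bar s_k(y)=\frac1{k-1}\sum_{j=2}^ks(x_j,y)\quad(k\ge2),\qquad\bar s_1(y)=s(x_1,y).$$
It remains to bound $|E[H\mathcal U]|\le(E\,\mathcal U^2)^{1/2}$, where
$$\mathcal U=\sum_I\sum_k\omega_k1\{\tau_k<n^*\}\bar s_k(y_k).$$
Each step contributes at most one term to $\mathcal U$. Given $\mathcal F_i$ and the label $I$ of step $i$, the function $\bar s_k$ is known and has integral zero over $B_I$. Thus the contributions of the steps are martingale differences, and
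\begin{equation}\label{U2}
E\,\mathcal U^2\le\sum_I\frac1{|B_I|}\int_{B_I}\sum_k\omega_k^2\,E\big[1\{\tau_k<n\}\bar s_k(y)^2\big]dy.
\end{equation}

\emph{Step 3: the second moment.} Fix $I$ and $y$. Let $\xi_j$ be the value of $s(\cdot,y)$ at the last point of $\mathcal B_j$, or $0$ if $\mathcal B_j$ is infinite. The variables $\xi_1,\xi_2,\dots$ are i.i.d.\ and bounded by $\eta_I$. Call their mean $\bar\xi$. On $\{\tau_k<n\}$, $k\ge2$, the number $\bar s_k(y)$ is the average of $\xi_1,\dots,\xi_{k-1}$. The centred average has fourth moment at most $C\eta_I^4k^{-2}$, so
$$E\big[1\{\tau_k<n\}\bar s_k(y)^2\big]\le2\bar\xi^2P(\tau_k<n)+C\eta_I^2k^{-1}P(\tau_k<n)^{1/2}.$$
We have $\sum_kP(\tau_k<n)=EM_n\le m_I$ and $P(\tau_k<n)\le1\wedge(m_I/k)$. Hence the sum over $k$ in (\ref{U2}) is at most
$$8\bar\xi^2EM_n+C\eta_I^2\Big\{1+\log\Big(1+\frac{m_I}{1+k_I}\Big)\Big\}.$$
The event $\{\tau_j<n\}$ is independent of $\mathcal B_j$, so $\bar\xi\,EM_n=E\sum_{j=1}^{M_n}\xi_j$. This sum differs by at most $2\eta_I$ from $\sum_{k=1}^{M_n}s(x_k,y)$, whose mean is $|B_I|\sum_{i<n}ED_I(Y_i,y)$. By (\ref{h2}), $\bar\xi^2EM_n\le\eta_I|\bar\xi|EM_n\le\eta_I^2(2+d_I)$. This completes the proof. \hfill$\Box$

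\head{Proof of Lemma 3.4.} Write $z=y-x$ and $\langle z\rangle=\eps+|z|$. Then $\rho_\Delta(z)=\Delta\langle z\rangle^{-1-\alpha}\le\eps\langle z\rangle^{-2}$. A shift of $z$ by $O(\Delta)$ changes $\rho_\Delta$ by a bounded factor. We fix bounded Borel versions of $b_0'$ and $g'$.

\emph{Step 1: construction of $e_*$.} Let $G_\Delta$ be the distribution function of $Z_\Delta$. If $|\beta|<1$, put
$$W^0(x,y)=\Delta g(x)\int_0^1G_\Delta\big(z-\Delta b_0(x)-v\Delta g(x)\big)dv.$$
If $\beta=1$, put $W^0=\Delta g(x)\chi_+(z/\eps)$. In both cases $e_1-e_0=-\partial_y^2W^0$. Let $W^1=(\partial_x+\partial_y)W^0$. By (\ref{q}),
\begin{equation}\label{W}
\begin{gathered}
|W^0|\le\Delta\delta,\qquad|\partial_yW^0|\le C\Delta\delta\rho_\Delta(z),\qquad|\partial_y^2W^0|\le C\Delta\delta\langle z\rangle^{-2},\\
|W^1|\le C\Delta\delta/h,\qquad|\partial_yW^1|\le C\Delta\delta\rho_\Delta(z)/h.
\end{gathered}
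\end{equation}
Let $0\le\chi\le1$ be smooth, equal to $1$ on $[-\frac12,\frac12]$ and supported in $[-1,1]$. Define
$$W=\chi(z/h)W^0,\qquad D=\partial_x\partial_yW,\qquad e_*=e_1-D.$$
By (\ref{W}), $|D|\le C\Delta\delta\langle z\rangle^{-2}1\{|z|\le h\}\le C\delta h^{\alpha-1}\rho_\Delta(z)$. When $\beta=1$, the same bound holds for $e_1-e_0$, and both kernels vanish for $z<0$. So if $h_0$ is small, the $p_\theta=e_*+\theta D$ are positive transition densities. Moreover $p_\theta\ge c\rho_\Delta(z)$ for all $z$ if $|\beta|<1$, and for $z\ge0$ if $\beta=1$.

Since $\partial_xW=-\partial_yW+\chi(z/h)W^1$, we have
$$e_*-e_0=-\partial_y^2\{(1-\chi(z/h))W^0\}-\partial_y\{\chi(z/h)W^1\}.$$
Thus $|e_*-e_0|\le C\Delta\delta1_J(x)\langle z\rangle^{-1}(h+|z|)^{-1}$, and
\begin{equation}\label{chi}
\int\frac{(e_*-e_0)^2}{e_0}dy\le C\Delta\delta^21_J(x)\int\frac{\langle z\rangle^{\alpha-1}}{(h+|z|)^2}dz\le C\Delta\delta^2h^{\alpha-2}1_J(x).
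\end{equation}

\emph{Step 2: decomposition of $D$.} Write $\chi(z/h)=\sum_r\chi_r(z)$, summing over $r=2^{-j}h\ge\eps$. Here $\chi_r(z)=\chi(z/r)-\chi(2z/r)$, except that $\chi_r(z)=\chi(z/r)$ for the smallest $r$. Take $\vartheta\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\vartheta(\cdot-l)=1$. For $I=(r,l)$ put
$$D_I=\partial_x\partial_y\{\vartheta(16x/r-l)\chi_r(z)W^0\},\qquad A_I=\tfrac r{16}[l-1,l+1],\qquad B_I=A_I+E_r.$$
If $|\beta|<1$, we take $E_r=\{r/4\le|z|\le r\}$, or $[-r,r]$ for the smallest $r$. If $\beta=1$, we take $E_r=[r/4,r]$. Only those $I$ for which $A_I$ meets $J$ are kept.

Then $D=\sum_ID_I$, and $D_I$ vanishes outside $A_I\times B_I$. On this set $\langle z\rangle\asymp r$, and $z>0$ if $\beta=1$. In particular these sets have bounded overlap. By (\ref{W}), $|D_I|\le C\Delta\delta r^{-2}$. As a mixed derivative of a compactly supported function, $D_I$ has integral zero in $y$ and also in $x$. So (\ref{h1}) holds with $c_I=c\Delta r^{-1-\alpha}$ and $\eta_I=C\delta r^{\alpha-1}$.

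\emph{Step 3: a density bound.} Let $P$ and $\Pi$ be the operators with the kernels $p_\theta$ and $q_\Delta(y-x)$. The kernel of $P-\Pi$ is $\partial_y\Upsilon$, where
$$\Upsilon=G_\Delta(z-\Delta b_0(x))-G_\Delta(z)-\partial_yW^0-(1-\theta)\partial_xW.$$
We have $|\Upsilon|\le C\Delta(\rho_\Delta(z)+h^{-1}1\{|z|\le h\})$ and $|\partial_y\Upsilon|\le C\Delta\langle z\rangle^{-2}$. Therefore
\begin{equation}\label{op}
\|(P-\Pi)f\|_1\le C\Delta\min(\|f'\|_1,\eps^{-1}\|f\|_1).
\end{equation}
In particular $\|(P-\Pi)\Pi^kf\|_1\le C\Delta t_{k+1}^{-1/\alpha}\|f\|_1$ for $k\ge0$. For $i\ge1$,
\begin{equation}\label{duh}
P^i=P\Pi^{i-1}+\sum_{j=1}^{i-1}P^j(P-\Pi)\Pi^{i-1-j}.
\end{equation}
So the norms $a_i=\|P^i\|_{L^1\to L^\infty}$ satisfy
$$a_i\le Ct_i^{-1/\alpha}+C\Delta\sum_{j=1}^{i-1}a_jt_{i-j}^{-1/\alpha}.$$
For $t_*>0$, the finite number $\bar a=\max_{t_i\le t_*}t_i^{1/\alpha}a_i$ then satisfies $\bar a\le C+Ct_*^{1-1/\alpha}\bar a$. So $\bar a\le2C$ for a small fixed $t_*$, and we take $h_0$ so small that $\Delta\le t_*$. Since $a_i$ is nonincreasing,
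$$a_i\le C(t_i\wedge1)^{-1/\alpha},\qquad\Delta\sum_{1\le i<n}a_i\le C(1+T).$$
It follows that $\Delta\sum_{i<n}P_\theta(Y_i\in A)\le\Delta+C(1+T)|A|$. This gives the value of $m_I$. Together with (\ref{chi}) and the chain rule for the divergence, it proves (i).

\emph{Step 4: the bound $d_I$.} Fix $y$ and let $u=D_I(\cdot,y)/(\eta_Ic_I)$. Then $|u|\le1_{A_I}$ and $\int u=0$, so $u$ has a primitive with $L^1$ norm at most $r^2$. By (\ref{q}) and (\ref{op}), for $k\ge0$,
$$\|\Pi^ku\|_\infty+\Delta^{-1}\|(P-\Pi)\Pi^ku\|_1\le C\min\big(rt_{k+1}^{-1/\alpha},\,r^2t_{k+1}^{-2/\alpha}\big).$$
Since $1/\alpha<1<2/\alpha$, the sum of the right side over $k$ is at most $Cr^\alpha/\Delta$. By (\ref{duh}),
$$\Delta\sum_{i<n}\|P^iu\|_\infty\le\Delta+Cr^\alpha+Cr^\alpha\Delta\sum_{1\le j<n}a_j\le C(1+T)r^\alpha.$$
As $\lambda_I\le C\Delta r^{-\alpha}$, condition (\ref{h2}) holds with $d_I=C(1+T)$. \hfill$\Box$

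\head{Proof of Lemma 3.5.} By (\ref{tc}), $\ell_T\ge\sigma_1^{-\alpha}\int_0^{\sigma_0^\alpha T}\delta_{Y_t}dt$. So in both parts we may take $\ell$ to be the occupation measure on $[0,T]$ of a solution $Y$ of (\ref{Y}). Let $J'=[x-h/2,x+h/2]$. It suffices to prove that
\begin{equation}\label{mass}
h(1+T)/\ell(J')=O_p(1).
\end{equation}
To see this, fix $\eta>0$. By factorization of polynomials there is $\kappa>0$ such that, for every unit vector $v$, the set $\{|u|\le1:|v^\top U(u)|<\kappa\}$ is covered by at most $\gamma$ intervals of length $\eta$. By (\ref{kac}), the largest $\ell$-mass of a subinterval of $J'$ of length $\eta h$ has second moment at most $C\eta h^2(1+T)^2$. So if $\eta$ is small, (\ref{mass}) gives $v^\top S(\ell)v\ge\kappa^2\ell(J')/(2h)$ for all $v$, with probability close to one.

(i) Fix a small $\vartheta>0$, and let $u_k$ be the grid point nearest to $(T\wedge1)\vartheta^k$, $k\ge1$. By (\ref{hk}), for large $n$ the event $|Y_{u_{k+1}}-x|\le u_k^{1/\alpha}$ fails with probability at most $C\vartheta$. On this event, condition on the past up to $u_{k+1}$ and consider the mass that $J'$ receives during $(u_k/2,u_k]$. Its mean is at least $chu_k^{1-1/\alpha}$, and its second moment is at most $Ch^2u_k^{2-2/\alpha}$. By the Paley-Zygmund inequality it exceeds half its mean with probability at least $c_0>0$, where $c_0$ does not depend on $k$ or $\vartheta$. Thus, for large $n$,
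$$P\big(\ell(J')<chu_m^{1-1/\alpha}\big)\le(1-c_0)^m+Cm\vartheta .$$
Choosing $m$ large and then $\vartheta$ small proves (\ref{mass}).

(ii) Let $f(y)=\sqrt{1+y^2}$. By dominated convergence, $\A f$ is bounded and vanishes at infinity. By (A.3), $\A f+bf'\le-c+C1_{[-R,R]}$ for some $R$. The martingale in It\^o's formula for $f(Y_T)$ has an integrand bounded by $|z|$. Splitting at $|z|=T^{1/\alpha}$ shows that it is $O_{L^1}(T^{1/\alpha})$. Since $f\ge0$, the time that $Y$ spends in $[-R,R]$ is at least $cT$ with probability tending to one.

By (\ref{hk}) and (\ref{kac}), for small $c'>0$ the variables
$$\xi_k=h^{-1}\int_k^{k+2}1_{J'}(Y_t)dt-c'\int_k^{k+1}1_{[-R,R]}(Y_t)dt$$
have bounded second moments, and nonnegative conditional means given the past up to time $k$. After these means are subtracted, they are uncorrelated at lags two and more. Hence $\sum_{0\le k\le T-2}\xi_k\ge-O_p(\sqrt T)$, and (\ref{mass}) follows. \hfill$\Box$

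\head{Proof of Theorem 3.1.} Changing $\mu$ outside $[-R,R]$ does not change the event $\{\mathrm{supp}\,\ell_T\subset(-R,R)\}$, nor $\ell_T$ on this event. These events increase to an event of probability one. So we may assume that the drifts have compact support, and we use (\ref{tc}).

\head{Proof of (i):} Take $h=1$, $w\in C_c^2(\R)$ and a $(0,0)$-kernel $\phi$. Since $w$ and $\sigma^{-\alpha}$ are bounded and Lipschitz, (\ref{hk}) and (\ref{Q}) give
\begin{align*}
r^{-\alpha}\iint w(y)\phi\Big(\frac{y'-y}r\Big)\ell_T(dy)\ell_T(dy')&=2Q(w\sigma^{-2\alpha},\phi)+O_{L^1}(r^{2-\alpha})\\
&=\int w\sigma^{-\alpha}d\ell_T+O_{L^1}(r^{1/2}+r^{2-\alpha}).
\end{align*}
So the left side converges almost surely along $r=2^{-j}$. We use this for the countable family of bump functions $w$ with rational centres and radii. Divide the limit by $\int w\,d\ell_T$, and let bumps that are positive at a point $y\in\mathrm{supp}\,\ell_T$ shrink to $y$. This recovers $\sigma^{-\alpha}(y)$. Hence $\ell_T$ determines $\sigma$, and therefore also the measure $\ell=\sigma^\alpha\ell_T=\int_0^\zeta\delta_{Y_t}dt$.

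Now let $k=1$ if $\beta\ne0$ and $k=2$ if $\beta=0$, and take a $(0,k)$-kernel. The hypothesis on $\alpha$ says that $k(\alpha-1)\le1/2$. By Lemma 3.2,
$$r^{-\alpha-k(\alpha-1)}\iint w(y)\phi\Big(\frac{y'-y}r\Big)\ell(dy)\ell(dy')=\int wb^kd\ell+r^{-k(\alpha-1)}M_r+O_{L^1}(r^{1/4}).$$
Average over $r=2^{-j}$, $1\le j\le m$. By (\ref{cov}), the error of the average is $O_{L^1}(m^{-1/2})$. So the averages converge almost surely to $\int wb^kd\ell$ along $m=1,2^4,3^4,\dots$. As before, this recovers $b^k=\mu^k\sigma^{-k\alpha}$ on the support.

\head{Proof of (ii):} By reflection we may assume that $\beta>-1$. Let $b_j=\mu_j\sigma^{-\alpha}$, $j=0,1$, for the two drifts. Apply Lemmas 3.3 and 3.4 with
$$a=\Delta\sigma^{-\alpha}/T,\qquad n=\lceil\sigma_1^\alpha T/\Delta\rceil,\qquad k_I=0.$$
We may take $L\ge1$ and $\delta=2L$, and then every small $h$ is admissible. From now on $E_0$, $E_*$ and $E_1$ refer to the chains $e_0$, $e_*$ and $e_1$. Since $\alpha>3/2$, the sum over scales is dominated by $r=h$. So for every function $H\in[0,1]$ of the unordered sample,
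\begin{equation}\label{kap}
|E_1H-E_*H|\le\kappa(h):=C\delta\big\{|J|\,h^{2\alpha-3}\big(1+T+\log(1/h)\big)\big\}^{1/2}.
\end{equation}
By (\ref{chi}), the likelihood ratio of the chain $e_*$ with respect to $e_0$ has second moment at most $(1+C\Delta\delta^2h^{\alpha-2})^n$. This is bounded by a number $C_h^2$ that does not depend on $\Delta$. Therefore
\begin{equation}\label{ac}
E_1H\le C_h(E_0H)^{1/2}+\kappa(h).
\end{equation}

Let $\Delta\to0$. For $f\in C_c^\infty(\R)$, the functions $\Delta^{-1}(\int e_j(\cdot,y)f(y)dy-f)$ converge uniformly to $\A f+b_jf'$. The limiting martingale problem is well posed. So the chain $e_j$, with time step $\Delta$, converges in law to the solution of (\ref{Y}) with drift $b_j$ (Ethier and Kurtz [11], Section 4.8). By (\ref{tc}), the measure $\Delta\sum_{i\le n^*}\sigma^{-\alpha}(Y_i)\delta_{Y_i}$ converges in law to $\ell_T$ under $\mu_j$.

Hence (\ref{ac}) holds for the two laws of $\ell_T$ and all weakly continuous $H\in[0,1]$. By approximation in $L^1$ it holds for indicators of Borel sets. A set of probability zero under $\mu_0$ thus has probability at most $\kappa(h)$ under $\mu_1$. Let $h\to0$, and then exchange $\mu_0$ and $\mu_1$.

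Finally, $x_0\in\mathrm{supp}\,\ell_T$. So two drifts that differ at $x_0$ show that $\ell_T$ does not determine $\mu$ when $\alpha>3/2$. \hfill$\Box$

\head{Proof of Theorem 3.2.} Here $X=Y$ and $b=\mu$.

\emph{Step 1: the upper bound.} Let $w$ be a component of $hK_h(\cdot-x)U_h$. We claim that
\begin{equation}\label{noise}
E\Big|\int w\,(V-\mu)\,d\ell_T^n\Big|\le C(h/N_n)^{1/2}.
\end{equation}
Let first $\alpha<3/2$. For large $n$ we have $h^2\ge N_n^{-2/3}\ge c\eps^{2-4\alpha/3}\ge\eps^{2-\alpha}$, so Lemma 3.2 applies with $r=\eps$. It bounds the left side of (\ref{noise}) by
$$C\eps^{1-\alpha}\{(h\eps)^{1/2}+\eps^{3/4}\}\le C(h\eps^{3-2\alpha})^{1/2},$$
as required.

If $\alpha=3/2$, the lemma applies for large $n$ to all $r\in[n^{-1/2},n^{-1/4}]$. Also $|F_\lambda-F_0|\le C\lambda^2$ on bounded sets. Therefore
$$\int w\,(V_r-\mu)\,d\ell_T^n=r^{-1/2}M_r+O_{L^1}(r^{1/4}+\Delta^2r^{-7/2})=r^{-1/2}M_r+O_{L^1}(n^{-1/16}).$$
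By (\ref{cov}), the average of $r^{-1/2}M_r$ over the scales has second moment at most $Ch/\log n$. This proves (\ref{noise}).

The estimator (\ref{est1}) reproduces polynomials of degree less than $\gamma$. Subtracting the Taylor polynomial of $\mu$ at $x$, we get
$$|\hat\mu_n(x)-\mu(x)|\le\|S(\ell_T^n)^{-1}\|\Big\{Ch^{\gamma-1}\ell_T^n([x-h,x+h])+O_p\big((hN_n)^{-1/2}\big)\Big\}.$$
By (\ref{kac}) and Lemma 3.5(i), this is $O_p(h^\gamma)$.

\emph{Step 2: reduction to the Euler chain} (compare Cl\'ement [8]). Let $e(x,y)=q_\Delta(y-x-\Delta b(x))$. Duhamel's formula, comparing the drift $b$ with the constant drift $b(x)$, together with (\ref{q}) and (\ref{hk}), gives
$$|p^b_\Delta-e|(x,y)\le C\int_0^\Delta(\Delta-s)^{-1/\alpha}\int\rho_s(z)(|z|\wedge1)\rho_{\Delta-s}(y-x-z)\,dz\,ds.$$
By the Cauchy-Schwarz inequality, the square of this is at most $C\Delta^{1-1/\alpha}\rho_\Delta(y-x)$ times the same integral with $z^2\wedge1$ in place of $|z|\wedge1$. We have $e\ge c\rho_\Delta$ and $\int\rho_s(z)(z^2\wedge1)dz\le Cs$. Hence
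$$\int(p_\Delta^b-e)^2e^{-1}dy\le C\Delta^{3-2/\alpha}.$$
The Kullback-Leibler divergence between the laws of $(X_{t_i})_{i\le n}$ and of the Euler chain is thus at most $CT\Delta^{2-2/\alpha}$, which tends to zero. So we may work with Euler chains.

Part (ii) follows at once. By (\ref{ac}) with $a\equiv1/n$, the laws of $\ell_T^n$ under two compactly supported drifts are contiguous. No estimator can then be consistent for two such drifts that differ at $x$.

\emph{Step 3: an event of large probability.} Let $\alpha\le3/2$ and $h=N_n^{-1/(2\gamma+1)}$. Divide $\R$ into cells of length $\eps/32$. Let $\Omega_\kappa$ be the event that each cell meeting $[x-2h,x+2h]$ contains at least $1+\kappa\eps/\Delta$ observations. Let $P_0$ be the law under the drift $0$. We claim that
\begin{equation}\label{Om}
\lim_{\kappa\downarrow0}\liminf_{n\to\infty}P_0(\Omega_\kappa)=1.
\end{equation}
For a cell $A$ put $\xi_i=\Delta^{-1}\int_{t_i}^{t_{i+1}}1_A(X_t)dt$ and $\xi_i'=1_A(X_{t_{i+1}})$. By scaling, $P(y+Z_t\in A)\ge c_0>0$ for all $y\in A$ and $t\le\Delta$. So, given the past up to $t_i$, the mean of $\xi_i'$ is at least $c_0$ times the mean of $\xi_i$. Also
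$$e^{c_0\xi_i/4-\xi_i'}\le1+c_0\xi_i/2-\xi_i'/2.$$
Hence $E\exp\sum_{i<n}(c_0\xi_i/4-\xi_i')\le1$, and for $v>0$,
$$P_0\Big(\sum_{i<n}\xi_i\ge v,\ \sum_{i<n}\xi_i'\le c_0v/8\Big)\le e^{-c_0v/8}.$$
The occupation density of $x+Z$ on $[0,T]$ is almost surely continuous, and positive at $x$ (Boylan [5]; Bertoin [4], Chapter V). So for small $\kappa'$ and large $n$, with probability close to one, $\sum_i\xi_i\ge v:=\kappa'\eps/\Delta$ for all the cells considered. Since $\eps/\Delta=\eps^{1-\alpha}$, a union bound over $O(1/\eps)$ cells proves (\ref{Om}).

\emph{Step 4: the lower bound.} Take $b_0=0$ and $b_1=\delta\chi((\cdot-x)/h)$ with $\delta=c_*h^\gamma$. For small $c_*$ both lie in $\mathcal H(\gamma,L)$. Apply Lemma 3.4 with $J=[x-h,x+h]$, enlarging $L$ there if necessary. By its part (i), the divergence between the chains $e_*$ and $e_0$ tends to zero.

At scale $r$ the interval $A_I$ contains at least $2r/\eps$ cells. So on $\Omega_\kappa$ the counting condition of Lemma 3.3 holds with $k_I=\lfloor c\kappa r^{1-\alpha}\rfloor$. For this choice $m_I/(1+k_I)\le C/\kappa$. Moreover
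$$\sum_I\eta_I^2\le C\delta^2h\sum_rr^{2\alpha-3}\le C\delta^2hN_n=Cc_*^2,\qquad\sum_I\eta_Ik_Ie^{-k_I}\le C\sum_rr^{-1}e^{-c\kappa r^{1-\alpha}}.$$
The last sum tends to zero, because it runs over dyadic scales $r\le h$ and $h\to0$.

Let $B$ be any event defined by the unordered sample. Lemma 3.3 with $H=1_{B\cap\Omega_\kappa}$ gives
$$P_0(B)\le P_1(B)+C_\kappa c_*+P_0(\Omega_\kappa^c)+o(1),$$
uniformly in $B$. Choose $\kappa$ small by (\ref{Om}), and then $c_*$ small. The total variation distance between the two laws of $\ell_T^n$ is then eventually as small as we wish.

The two drifts differ by $c_*h^\gamma$ at $x$. So, under one of them, any estimator errs by at least $c_*h^\gamma/2$ with probability at least half of one minus that distance. This completes the proof of (i). \hfill$\Box$

\head{Proof of Theorem 3.3.} The function $\Theta$ is bounded uniformly in $h$. By It\^o's formula,
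$$-\int\sigma^\alpha\A\Theta\,d\ell_T=\int K_h(y-x)U_h(y)\mu(y)\ell_T(dy)+M_T+O(1),$$
where $M$ is a martingale. By (\ref{kac}) and (\ref{tc}), the measure $E\ell_T$ has a density bounded by $CT$ for $T\ge1$. Hence
$$E|M_T|^2\le CT\iint|\Theta(y+z)-\Theta(y)|^2dy\,\nu(dz)\le CT\int\min(z^2/h,|z|)\,\nu(dz)\le CTh^{1-\alpha}.$$
As in Step 1 above, Lemma 3.5(ii) gives
$$\tilde\mu_T(x)-\mu(x)=O_p\big(h^\gamma+(Th^{\alpha-1})^{-1/2}\big)=O_p(h^\gamma).$$

For the lower bound, let $\alpha>3/2$. Take $\mu_0\in\mathcal H(\gamma,L/2)$ satisfying (A.3), and put $\mu_1=\mu_0+c_*h^\gamma\chi((\cdot-x)/h)$. For small $c_*$ and large $T$ both drifts are in the class. Repeat the proof of Theorem 3.1(ii) with $b_j=\mu_j\sigma^{-\alpha}$, $\delta=c_*\sigma_0^{-\alpha}h^\gamma$ and $|J|=2h$. The constants in Lemma 3.4 and in (\ref{kap}) do not depend on $T$. By (\ref{kap}), Lemma 3.4(i) and Pinsker's inequality,
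$$|E_1H-E_0H|\le C\delta(Th^{2\alpha-2})^{1/2}+C\delta(Th^{\alpha-1})^{1/2}\le Cc_* .$$
Letting $\Delta\to0$ shows that the two laws of $\ell_T$ are at total variation distance at most $Cc_*$. The conclusion follows as in Step 4 above. \hfill$\Box$

\section{References}

\begingroup\small\parindent=0pt\parskip=2pt
[1] Athreya, K.B., Ney, P. (1978) A new approach to the limit theory of recurrent Markov chains. {\em Transactions of the American Mathematical Society} 245, 493-501.

[2] Bandi, F., Phillips, P. (2003) Fully nonparametric estimation of scalar diffusion models. {\em Econometrica} 71, 241-283.

[3] Banon, G. (1978) Nonparametric identification for diffusion processes. {\em SIAM Journal on Control and Optimization} 16, 380-395.

[4] Bertoin, J. (1996) L\'evy Processes. Cambridge University Press, Cambridge.

[5] Boylan, E.S. (1964) Local times for a class of Markoff processes. {\em Illinois Journal of Mathematics} 8, 19-39.

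[6] Chen, Z.-Q., Zhang, X. (2018) Heat kernels for time-dependent non-symmetric stable-like operators. {\em Journal of Mathematical Analysis and Applications} 465, 1-21. arXiv:1709.04614.

[7] Cheridito, P. (2001) Mixed fractional Brownian motion. {\em Bernoulli} 7, 913-934.

[8] Cl\'ement, E. (2023) Hellinger and total variation distance in approximating L\'evy driven SDEs. {\em Annals of Applied Probability} 33, 2176-2209.

[9] Diaconis, P., Freedman, D. (1980) De Finetti's theorem for Markov chains. {\em Annals of Probability} 8, 115-130.

[10] Ditlevsen, P.D. (1999) Observation of $\alpha$-stable noise induced millennial climate changes from an ice-core record. {\em Geophysical Research Letters} 26, 1441-1444.

[11] Ethier, S.N., Kurtz, T.G. (1986) Markov Processes: Characterization and Convergence. Wiley, New York.

[12] Fan, J., Zhang, C. (2003) A reexamination of diffusion estimators with applications to financial model validation. {\em Journal of the American Statistical Association} 98, 118-134.

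[13] Han, Y., Niles-Weed, J. (2024) Approximate independence of permutation mixtures. arXiv:2408.09341.

[14] Hansen, L.P., Scheinkman, J.A. (1995) Back to the future: generating moment implications for continuous-time Markov processes. {\em Econometrica} 63, 767-804.

[15] Kallenberg, O. (1992) Some time change representations of stable integrals, via predictable transformations of local martingales. {\em Stochastic Processes and their Applications} 40, 199-223.

[16] Kulik, A. (2019) Approximation in law of locally $\alpha$-stable L\'evy-type processes by non-linear regressions. {\em Electronic Journal of Probability} 24. arXiv:1808.06779.

[17] Kulyk, O.M., Masuda, H. (2026) LAD estimation of locally stable SDE. arXiv:2603.28564.

[18] Kutoyants, Y. (2004) Statistical Inference for Ergodic Diffusion Processes. Springer, London.

[19] Long, H., Qian, L. (2013) Nadaraya-Watson estimator for stochastic processes driven by stable L\'evy motions. {\em Electronic Journal of Statistics} 7, 1387-1418.

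[20] Marcus, M.B., Rosen, J. (2009) A CLT for the $L^2$ moduli of continuity of local times of L\'evy processes. arXiv:0906.4770.

[21] Masuda, H. (2019) Non-Gaussian quasi-likelihood estimation of SDE driven by locally stable L\'evy process. {\em Stochastic Processes and their Applications} 129, 1013-1059.

[22] Mies, F. (2018) Estimation of state-dependent jump activity and drift for Markovian semimartingales. arXiv:1811.06351.

[23] Nummelin, E. (1978) A splitting technique for Harris recurrent Markov chains. {\em Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} 43, 309-318.

[24] Rosen, J. (2011) A stochastic calculus proof of the CLT for the $L^2$ modulus of continuity of local time. {\em S\'eminaire de Probabilit\'es XLIII}, Springer, Berlin.

[25] Sato, K.I. (1999) L\'evy Processes and Infinitely Divisible Distributions. Cambridge University Press, Cambridge.

[26] Smiga, J.A., Radaelli, M., Binder, F.C., Landi, G.T. (2023) Stochastic metrology and the empirical distribution. arXiv:2305.16480.

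[27] Song, Y.-P., Lin, Z.-Y. (2012) Local linear estimator for stochastic differential equations driven by $\alpha$-stable L\'evy motions. arXiv:1204.1454.

[28] Tran, L.V., Tran, T., Nguyen, P. (2026) Robust SDE parameter estimation under missing time information setting. arXiv:2601.20268.

[29] van Zanten, H. (2007) When is a linear combination of independent fBm's equivalent to a single fBm? {\em Stochastic Processes and their Applications} 117, 57-70.

[30] Zolotarev, V.M. (1986) One-dimensional Stable Distributions. American Mathematical Society, Providence.
\par\endgroup

\end{document}
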